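\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Ptrue}{\mathbb{P}^{\mathcal{M}}}
\newcommand{\Ppred}{\overline{\mathbb{P}}^{\hat{\mathcal{M}}}}
\newcommand{\head}[1]{\par\smallskip\textbf{#1}}

\begin{document}
\title{A Short Proof of the Convex Relaxation for Distributionally Robust
System Level Synthesis With Affine Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convex relaxation of distributionally robust system
level synthesis (DR-SLS) due to Li, Shi, Jones, Yorke-Smith and Keviczky. Their
theorem concerns finite-horizon linear systems under strictly causal affine
output feedback. It assumes norm-bounded model mismatch, a Wasserstein bound on
the error of the empirical innovation distribution, convex Lipschitz cost and
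constraint functions, and fixed gain bounds that include a small-gain condition.
We give a short, self-contained proof with the same constants. The true
trajectory is written as the nominal response to the model residual, one
inequality bounds its distance from a predicted trajectory, and one coupling
turns this into a Wasserstein bound. The proof needs no formula for the
perturbed responses, no intermediate distribution, no Neumann series and no
duality theorem. Under the same assumptions, it also gives a relaxation with one
tuning parameter instead of two, which is no more conservative once that
parameter is optimized.
\end{abstract}

\section{Introduction}
Predictive controllers are usually designed from an inexact model and a limited
number of disturbance samples. The distribution of the trajectories they predict
therefore differs from the one they produce. Distributionally robust
optimization (DRO) protects against such a difference by optimizing over all
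distributions in an ambiguity set, often a Wasserstein ball around the data
\cite{esfahani,kuhn}.

When feedback is optimized as well, a convex description of the closed loop is
needed. System level synthesis (SLS) \cite{anderson} and the related
input-output parameterization \cite{furieri} supply one by taking the
closed-loop responses as decision variables. Affine state feedback is treated in
\cite{schuepp}. Under model mismatch, the radius of the ambiguity set has to
depend on these responses, because feedback can amplify the mismatch.

Decision-dependent radii were derived for open-loop inputs in \cite{micheli22},
and more recently in \cite{urkmez}, and for state feedback in \cite{micheli24}.
Li \emph{et al.} \cite{li} treated affine output feedback. Their main result,
\cite[Theorem~3]{li}, is a convex relaxation of the resulting distributionally
robust SLS (DR-SLS) problem. All four works introduce an empirical distribution
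generated by the true model and split the distribution shift by the triangle
inequality for the Wasserstein distance. The proof in \cite{li}, whose closest
predecessor is \cite{micheli24}, first computes the true closed-loop responses
in terms of the nominal ones. It then splits the shift into four terms, bounds
them separately with a Neumann series, and concludes with DRO results from
\cite{esfahani,coulson}.

We show that these steps can be avoided by working with the residual between the
measured output and the input response of the nominal model. The contributions
are the following.
\begin{itemize}
\item A self-contained proof of \cite[Theorem~3]{li} is given, with the same
optimization problem (Theorem~1). It assumes bounded model mismatch, a bounded
Wasserstein error of the innovation distribution, and convex Lipschitz cost and
constraint functions. The light-tail assumption of \cite{li} is weakened to a
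finite first moment.
\item Under a small-gain condition, the distribution shift is bounded by one
estimate (Proposition~1), which replaces Theorem~2, Lemmas~1 and~2,
Proposition~1 and the four term-by-term estimates of \cite{li}. The resulting
radius never exceeds the one in \cite{li}.
\item Under the assumptions of Theorem~1, a convex relaxation with a single
tuning parameter follows (Corollary~1). Each feasible point of the relaxation in
\cite{li} is feasible for it at some value of this parameter, and an example
shows that the converse can fail.
\end{itemize}

The tools themselves are known. Feedback from the model residual underlies
internal model control \cite{garcia} and purified-output control \cite{bental}.
Treating model error as part of an additive disturbance is established in robust
predictive control \cite{bujarbaruah,chen}, and the estimate in Proposition~1 is
the classical small-gain argument \cite{zames}. Our contribution is to apply
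them to a coupled pair of true and predicted trajectories, so that all sources
of error are handled together.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:sls} derives
the residual identity. Section~\ref{sec:dro} bounds the distribution shift and
proves the theorem. Section~\ref{sec:example} contains the example, and
Section~\ref{sec:conclusion} concludes.

\textbf{Notation}: We write $\norm{\cdot}$ for the vector 1-norm and the matrix
norm it induces, $\col(\cdot)$ for vertical stacking, and $\delta(z)$ for the
unit mass at $z$. Bold lowercase letters denote signals stacked over
$t=0,\dots,T$, and block structure refers to this partition. The index $i$ runs
over $1,\dots,N$.

\section{Problem Formulation}\label{sec:problem}
As in \cite{li}, the plant is a linear system in innovation form,
\[
x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+Du_t+e_t .
\]
Stacking the outputs over the horizon gives
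\begin{equation}\label{eq:plant}
\mathbf{y}=\mathbf{G}\mathbf{u}+\mathbf{y}_0+\Theta\mathbf{e},
\end{equation}
where $\mathbf{G}$ is block lower-triangular, $\mathbf{y}_0$ is the
deterministic free response, and the innovation vector $\mathbf{e}$ has
distribution $\mathbb{P}_{\mathbf{e}}$. In \cite{li}, $\mathbf{y}_0$ is
expressed through past data and the truncation error is neglected. Both there
and here, the analysis takes \eqref{eq:plant} as exact.

The admissible policies are
\begin{equation}\label{eq:policy}
\mathbf{u}=\mathbf{K}\mathbf{y}+\mathbf{p},
\end{equation}
with $\mathbf{K}$ strictly block lower-triangular. Equations \eqref{eq:plant}
and \eqref{eq:policy} determine $u_0,y_0,u_1,y_1,\dots$ one after another. The
true trajectory $\bm{\eta}:=\col(\mathbf{y},\mathbf{u})$ is thus a well-defined
affine function of $\mathbf{e}$, and we denote its distribution by $\Ptrue$. The
goal is to minimize $\mathbb{E}[h(\bm{\eta})]$ subject to
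$\mathbb{E}[g(\bm{\eta})]\le0$, for given real-valued functions $h$ and $g$.

The designer knows only a nominal model
$(\hat{\mathbf{G}},\hat{\Theta},\hat{\mathbf{y}}_0)$, with $\hat{\mathbf{G}}$
block lower-triangular. Its errors are
\[
\Delta:=\mathbf{G}-\hat{\mathbf{G}},\quad
\tilde{\Theta}:=\Theta-\hat{\Theta},\quad
\tilde{\mathbf{y}}_0:=\mathbf{y}_0-\hat{\mathbf{y}}_0 .
\]

\section{System Level Synthesis in Terms of the Model Residual}\label{sec:sls}
\subsection{Nominal Parameterization}
The decision variables are a matrix $\hat{\Phi}=\col(\hat{\Phi}_y,\hat{\Phi}_u)$
and a vector $\hat{\phi}=\col(\hat{\phi}_y,\hat{\phi}_u)$ subject to
\begin{equation}\label{eq:sls}
\begin{gathered}
\begin{bmatrix}I&-\hat{\mathbf{G}}\end{bmatrix}\hat{\Phi}=I,\qquad
\begin{bmatrix}I&-\hat{\mathbf{G}}\end{bmatrix}\hat{\phi}=0,\\
\hat{\Phi}_y\text{ block lower-triangular},\\
\hat{\Phi}_u\text{ strictly block lower-triangular}.
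\end{gathered}
\end{equation}
The diagonal blocks of $\hat{\Phi}_y=I+\hat{\mathbf{G}}\hat{\Phi}_u$ are
identities, so $\hat{\Phi}_y$ has a block lower-triangular inverse. Hence
\begin{equation}\label{eq:controller}
\mathbf{K}=\hat{\Phi}_u\hat{\Phi}_y^{-1},\qquad
\mathbf{p}=\hat{\phi}_u-\mathbf{K}\hat{\phi}_y
\end{equation}
is an admissible policy. This is the policy applied to the plant.

\subsection{Closed Loop With Model Mismatch}
The next identity involves only the controller, so it holds whichever plant
closes the loop.

\head{Lemma} 1: Let \eqref{eq:sls} and \eqref{eq:controller} hold. Every
$\bm{\eta}=\col(\mathbf{y},\mathbf{u})$ that satisfies \eqref{eq:policy} also
satisfies
\begin{equation}\label{eq:residual}
\bm{\eta}=\hat{\Phi}(\mathbf{y}-\hat{\mathbf{G}}\mathbf{u})+\hat{\phi}.
\end{equation}

\head{Proof}: Put $\mathbf{v}:=\hat{\Phi}_y^{-1}(\mathbf{y}-\hat{\phi}_y)$. Then
$\mathbf{y}=\hat{\Phi}_y\mathbf{v}+\hat{\phi}_y$, and the policy reads
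$\mathbf{u}=\hat{\Phi}_u\mathbf{v}+\hat{\phi}_u$. Thus
$\bm{\eta}=\hat{\Phi}\mathbf{v}+\hat{\phi}$. Multiplying on the left by
$[\,I\ \ {-\hat{\mathbf{G}}}\,]$ gives
$\mathbf{y}-\hat{\mathbf{G}}\mathbf{u}=\mathbf{v}$. \hfill$\square$

\section{Distributionally Robust SLS Design and Its Convex Relaxation}
\label{sec:dro}
\subsection{Distributionally Robust Formulation}
\textit{Definition} 1: For distributions $\mathbb{Q}_1,\mathbb{Q}_2$ on the same
Euclidean space with finite first moments, the Wasserstein distance is
\[
d_W(\mathbb{Q}_1,\mathbb{Q}_2):=\inf\mathbb{E}\norm{\xi_1-\xi_2}.
\]
The infimum is over all couplings, that is, random pairs $(\xi_1,\xi_2)$ with
$\xi_1\sim\mathbb{Q}_1$ and $\xi_2\sim\mathbb{Q}_2$. The set of all $\mathbb{Q}$
with $d_W(\mathbb{Q},\mathbb{Q}_0)\le\varepsilon$ is denoted by
$\mathcal{B}_{\varepsilon}(\mathbb{Q}_0)$.

\head{Assumption 1:} The distribution $\mathbb{P}_{\mathbf{e}}$ has a finite
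first moment. Samples $\mathbf{e}_1,\dots,\mathbf{e}_N$ are given, and
$\overline{\mathbb{P}}_{\mathbf{e}}:=\frac1N\sum_i\delta(\mathbf{e}_i)$
satisfies
$d_W(\overline{\mathbb{P}}_{\mathbf{e}},\mathbb{P}_{\mathbf{e}})\le\kappa$.

\smallskip
Each sample gives a predicted residual and a predicted trajectory,
\begin{equation}\label{eq:pred}
\hat{\mathbf{v}}_i:=\hat{\mathbf{y}}_0+\hat{\Theta}\mathbf{e}_i,\qquad
\hat{\bm{\eta}}_i:=\hat{\Phi}\hat{\mathbf{v}}_i+\hat{\phi}.
\end{equation}
The input part of $\hat{\bm{\eta}}_i$ is
$\hat{\mathbf{u}}_i:=\hat{\Phi}_u\hat{\mathbf{v}}_i+\hat{\phi}_u$. With
$\Ppred:=\frac1N\sum_i\delta(\hat{\bm{\eta}}_i)$, the DR-SLS problem is
\begin{subequations}\label{eq:dr}
\begin{align}
\min_{\hat{\Phi},\hat{\phi}\text{ satisfying }\eqref{eq:sls}}\
&\sup_{\mathbb{Q}\in\mathcal{B}_\varepsilon(\Ppred)}
\mathbb{E}^{\mathbb{Q}}[h]\label{eq:dr_obj}\\
\text{s.t.}\quad
&\sup_{\mathbb{Q}\in\mathcal{B}_\varepsilon(\Ppred)}
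\mathbb{E}^{\mathbb{Q}}[g]\le0.\label{eq:dr_con}
\end{align}
\end{subequations}
The radius $\varepsilon$ may depend on the design, and it must be large enough
for the ball to contain $\Ptrue$.

\subsection{Bound on the Distribution Shift}
\head{Assumption 2:} The model errors obey $\norm{\Delta}\le\gamma_1$,
$\norm{\tilde{\Theta}}\le\gamma_2$ and $\norm{\tilde{\mathbf{y}}_0}\le\gamma_3$.

\smallskip
The errors that do not depend on the design are collected in the constant
\begin{equation}\label{eq:c}
c:=\gamma_3+\frac{\gamma_2}{N}\sum_{i}\norm{\mathbf{e}_i}
+\kappa\big(\norm{\hat{\Theta}}+\gamma_2\big).
\end{equation}

\head{Proposition} 1: Let Assumptions 1 and 2 hold, and let
$(\hat{\Phi},\hat{\phi})$ satisfy \eqref{eq:sls} and
$\gamma_1\norm{\hat{\Phi}_u}\le\rho<1$. Under the policy \eqref{eq:controller},
\begin{equation}\label{eq:shift}
d_W(\Ppred,\Ptrue)\le\frac{\norm{\hat{\Phi}}}{1-\rho}
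\Big(c+\frac{\gamma_1}{N}\sum_{i}\norm{\hat{\mathbf{u}}_i}\Big).
\end{equation}

\head{Proof}: Fix a sample $\mathbf{e}_i$ and any value of $\mathbf{e}$. Let
$\bm{\eta}$ be the true trajectory driven by $\mathbf{e}$, and put
$\mathbf{d}:=\mathbf{y}-\hat{\mathbf{G}}\mathbf{u}-\hat{\mathbf{v}}_i$. Lemma~1
and the plant equation \eqref{eq:plant} give, respectively,
\begin{align*}
\bm{\eta}-\hat{\bm{\eta}}_i&=\hat{\Phi}\mathbf{d},\\
\mathbf{d}&=\Delta\mathbf{u}+\tilde{\mathbf{y}}_0+\tilde{\Theta}\mathbf{e}_i
+\Theta(\mathbf{e}-\mathbf{e}_i).
\end{align*}
The first line contains $\mathbf{u}=\hat{\mathbf{u}}_i+\hat{\Phi}_u\mathbf{d}$,
so
$\norm{\Delta\mathbf{u}}\le\gamma_1\norm{\hat{\mathbf{u}}_i}+\rho\norm{\mathbf{d}}$.
Take norms in the second line and move $\rho\norm{\mathbf{d}}$ to the left. This
bounds $(1-\rho)\norm{\mathbf{d}}$, and hence
\begin{multline}\label{eq:path}
\norm{\bm{\eta}-\hat{\bm{\eta}}_i}\le\frac{\norm{\hat{\Phi}}}{1-\rho}
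\Big(\gamma_1\norm{\hat{\mathbf{u}}_i}+\gamma_3+\gamma_2\norm{\mathbf{e}_i}\\
+\big(\norm{\hat{\Theta}}+\gamma_2\big)\norm{\mathbf{e}-\mathbf{e}_i}\Big).
\end{multline}
Now draw the pair $(\mathbf{e}_i,\mathbf{e})$ from any coupling of
$\overline{\mathbb{P}}_{\mathbf{e}}$ and $\mathbb{P}_{\mathbf{e}}$. Then
$(\hat{\bm{\eta}}_i,\bm{\eta})$ is a coupling of $\Ppred$ and $\Ptrue$. Taking
expectations in \eqref{eq:path}, and then the infimum over the coupling, yields
\eqref{eq:shift}. \hfill$\square$

\subsection{Convex Relaxation}
\head{Assumption 3:} The functions $h$ and $g$ are convex, and Lipschitz with
respect to $\norm{\cdot}$ with constants $l_h$ and $l_g$.

\smallskip
The following lemma is known \cite[Theorem~6.3]{esfahani}, and we include the
standard direct proof. The guarantees of the relaxation use only the inequality.
The equality case shows that this step loses nothing.

\head{Lemma} 2: If $f$ is Lipschitz with constant $l$ and $\varepsilon\ge0$,
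then
\begin{equation}\label{eq:lip}
\sup_{\mathbb{Q}\in\mathcal{B}_\varepsilon(\Ppred)}\mathbb{E}^{\mathbb{Q}}[f]
\le l\varepsilon+\frac1N\sum_i f(\hat{\bm{\eta}}_i).
\end{equation}
Equality holds if $f$ is convex and $l$ is its smallest Lipschitz constant.

\head{Proof}: Every coupling $(\xi,\xi')$ of $\mathbb{Q}$ and $\Ppred$ satisfies
$\mathbb{E}f(\xi)-\mathbb{E}f(\xi')\le l\,\mathbb{E}\norm{\xi-\xi'}$. The
infimum over couplings gives \eqref{eq:lip}.

For equality, fix $a\ne b$ and put $z_t:=a+t(b-a)$. By convexity,
$f(z_t)\ge f(a)+t(f(b)-f(a))$ for $t\ge1$. For large $t$, move the mass
$\theta_t:=\varepsilon/\norm{z_t-\hat{\bm{\eta}}_1}\le1/N$ from
$\hat{\bm{\eta}}_1$ to $z_t$. The new distribution lies in the ball, and the
mean of $f$ changes by $\theta_t(f(z_t)-f(\hat{\bm{\eta}}_1))$. Since
$\theta_t\to0$ and $t\theta_t\to\varepsilon/\norm{b-a}$, the lower limit of this
change is at least $\varepsilon(f(b)-f(a))/\norm{b-a}$. The supremum of the last
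expression over $a\ne b$ is $l\varepsilon$. \hfill$\square$

\head{Theorem} 1 (\cite[Theorem~3]{li}): Let Assumptions 1--3 hold, and fix
$\rho\in[0,1)$ and $\sigma>0$. Consider the problem
\begin{subequations}\label{eq:final}
\begin{align}
\min_{\overline{\varepsilon},\hat{\Phi},\hat{\phi},s_i,q_i}\
&l_h\overline{\varepsilon}+\frac1N\sum_i s_i\label{eq:obj}\\
\text{s.t.}\quad&\eqref{eq:sls},\ \eqref{eq:pred},\quad
h(\hat{\bm{\eta}}_i)\le s_i\ \ \forall i,\label{eq:s}\\
&g(\hat{\bm{\eta}}_i)\le q_i\ \ \forall i,\quad
l_g\overline{\varepsilon}+\frac1N\sum_i q_i\le0,\label{eq:q}\\
&\overline{\varepsilon}\ge\frac{\norm{\hat{\Phi}}}{1-\rho}
\Big(c+\frac{\rho}{N}\sum_i\norm{\hat{\mathbf{v}}_i}\Big)\notag\\
&\qquad+\frac{\rho+\gamma_1\sigma}{1-\rho}\norm{\hat{\phi}_u},\label{eq:radius}\\
&\norm{\hat{\Phi}_y}\le\sigma,\quad
\gamma_1\norm{\hat{\Phi}_u}\le\rho.\label{eq:gain}
\end{align}
\end{subequations}
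It is a convex relaxation of \eqref{eq:dr} with
$\varepsilon=\overline{\varepsilon}$, in the following sense.
\begin{enumerate}
\item Problem \eqref{eq:final} is convex.
\item At every feasible point, the policy \eqref{eq:controller} yields
$\Ptrue\in\mathcal{B}_{\overline{\varepsilon}}(\Ppred)$.
\item At every feasible point, \eqref{eq:dr_con} holds and the worst-case cost
in \eqref{eq:dr_obj} is at most \eqref{eq:obj}. By 2), the true closed loop
therefore satisfies $\mathbb{E}[g(\bm{\eta})]\le0$, and its expected cost is at
most \eqref{eq:obj}.
\item If $l_h$ and $l_g$ are the smallest Lipschitz constants, then for given
$\hat{\Phi}$, $\hat{\phi}$ and $\overline{\varepsilon}\ge0$, the worst-case cost
equals the minimum of \eqref{eq:obj} over the admissible $s_i$, and
\eqref{eq:dr_con} holds if and only if \eqref{eq:q} holds for some $q_i$.
\end{enumerate}

\head{Proof}: Proof of 1): The constraints \eqref{eq:sls} are affine, and
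$\hat{\bm{\eta}}_i$ is linear in $(\hat{\Phi},\hat{\phi})$. The functions $h$
and $g$ are convex, and the norms of the variables in \eqref{eq:radius} and
\eqref{eq:gain} have constant nonnegative coefficients.

Proof of 2): By \eqref{eq:gain},
\begin{equation}\label{eq:compare}
\begin{aligned}
\gamma_1\norm{\hat{\mathbf{u}}_i}
&\le\rho\norm{\hat{\mathbf{v}}_i}+\gamma_1\norm{\hat{\phi}_u},\\
\gamma_1\norm{\hat{\Phi}}
&\le\gamma_1\norm{\hat{\Phi}_u}+\gamma_1\norm{\hat{\Phi}_y}
\le\rho+\gamma_1\sigma .
\end{aligned}
\end{equation}
Hence the right side of \eqref{eq:shift} is at most the right side of
\eqref{eq:radius}, and Proposition~1 applies.

Proof of 3) and 4): Apply Lemma~2 to $h$ and to $g$. \hfill$\square$

\head{Remark 1:} Substituting \eqref{eq:c} and \eqref{eq:pred} into
\eqref{eq:radius} gives the radius constraint of \cite{li} term for term. The
coefficient $\rho+\gamma_1\sigma$ is written there as
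$(\rho/\gamma_1+\sigma)\gamma_1$. The word ``relaxation'' has the meaning it has
in the proof in \cite{li}, namely a conservative approximation with
$\varepsilon=\overline{\varepsilon}$. Assumptions 1--3 follow from the five
assumptions made there.

\head{Remark 2:} The DR-SLS problem in \cite{li} also lists a formula for the
true trajectory, which places no restriction on the design. We did not need this
formula, but Lemma~1 recovers it. The residual
$\mathbf{v}=\mathbf{y}-\hat{\mathbf{G}}\mathbf{u}$ solves
$\mathbf{v}=\mathbf{y}_0+\Theta\mathbf{e}+\Delta(\hat{\Phi}_u\mathbf{v}+\hat{\phi}_u)$,
and $\Delta\hat{\Phi}_u$ is strictly block lower-triangular. Therefore
\[
\bm{\eta}=\hat{\Phi}(I-\Delta\hat{\Phi}_u)^{-1}
(\mathbf{y}_0+\Theta\mathbf{e}+\Delta\hat{\phi}_u)+\hat{\phi},
\]
which is \cite[Theorem~2]{li}. In particular, $\Ptrue$ is the same distribution
in both papers.

\smallskip
The parameter $\sigma$ enters only through \eqref{eq:compare}. Omitting that
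step leaves a single scalar to be searched over, as is customary in robust SLS
\cite{anderson}.

\head{Corollary} 1: Let Assumptions 1--3 hold, fix $\lambda>0$, and replace
\eqref{eq:radius} and \eqref{eq:gain} by
\begin{equation}\label{eq:new}
\begin{gathered}
\overline{\varepsilon}\ge\lambda
\Big(c+\frac{\gamma_1}{N}\sum_i\norm{\hat{\mathbf{u}}_i}\Big),\\
\norm{\hat{\Phi}}+\lambda\gamma_1\norm{\hat{\Phi}_u}\le\lambda .
\end{gathered}
\end{equation}
Statements 1)--4) of Theorem~1 remain true. Moreover, every feasible point of
\eqref{eq:final} satisfies \eqref{eq:new} with
$\lambda=\norm{\hat{\Phi}}/(1-\rho)$.

\head{Proof}: The constraints \eqref{eq:new} are convex, because
$\hat{\mathbf{u}}_i$ is linear in $(\hat{\Phi},\hat{\phi})$. Put
$\rho':=\gamma_1\norm{\hat{\Phi}_u}$. The second constraint reads
$\norm{\hat{\Phi}}\le\lambda(1-\rho')$, and it forces $\rho'<1$ since
$\hat{\Phi}\ne0$. Proposition~1 with $\rho'$ then gives 2), and Lemma~2 gives 3)
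and 4). For a feasible point of \eqref{eq:final} and the stated $\lambda$, the
first constraint in \eqref{eq:new} follows from \eqref{eq:compare} and
\eqref{eq:radius}, and the second from \eqref{eq:gain}. \hfill$\square$

\section{Illustrative Example}\label{sec:example}
This example, which can be checked by hand, separates the two relaxations. Take
$T=1$, scalar signals, and the nominal model $A=B=C=L=1$, $D=0$, $x_0=2$, so
that
\[
\hat{\mathbf{G}}=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
\hat{\Theta}=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad
\hat{\mathbf{y}}_0=\begin{bmatrix}2\\2\end{bmatrix}.
\]
Let the two samples be $\col(\pm1,0)$, and let $\gamma_1=1/5$ and
$\gamma_2=\gamma_3=\kappa=0$. Then $c=0$ and
$\frac1N\sum_i\norm{\hat{\mathbf{v}}_i}=4$. The cost is any convex Lipschitz
function, and
\[
g(\bm{\eta})=|u_1-y_1+2|-\tfrac12,\qquad l_g=1 .
\]

The constraints \eqref{eq:sls} force $\hat{\Phi}_y=I$ and
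$\hat{\Phi}_u=k\hat{\mathbf{G}}$ for a scalar $k$. The two predicted values of
$u_1-y_1+2$ differ by $2(k-1)$, so \eqref{eq:q} requires
$\overline{\varepsilon}+|k-1|\le1/2$. In \eqref{eq:final}, this implies
$k\ge1/2$, hence $\norm{\hat{\Phi}}\ge3/2$ and $\rho\ge1/10$. Then
\eqref{eq:radius} gives
$\overline{\varepsilon}\ge\frac32\cdot\frac19\cdot4=\frac23$, a contradiction.
Thus \eqref{eq:final} is infeasible for every $(\rho,\sigma)$.

Now take $k=1$, $\hat{\phi}_u=\col(0,-2)$ and $\hat{\phi}_y=0$. The predicted
inputs are $\col(0,\pm1)$, and $g(\hat{\bm{\eta}}_i)=-1/2$. Both \eqref{eq:q}
and \eqref{eq:new} hold with $q_i=-1/2$, $\lambda=5/2$ and
$\overline{\varepsilon}=1/2$, so the relaxation of Corollary~1 is feasible. The
difference arises because the bias term cancels most of the feedback term. The
bound \eqref{eq:shift} retains this cancellation, whereas \eqref{eq:radius} does
not.

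\section{Conclusion}\label{sec:conclusion}
We gave a short proof of the convex DR-SLS relaxation of \cite{li}, for bounded
model mismatch, a bounded Wasserstein error of the innovation distribution, and
convex Lipschitz cost and constraint functions. Writing the closed loop in terms
of the model residual reduces the analysis of the distribution shift to one
small-gain inequality and one coupling. The radius obtained in this way depends
on the predicted inputs, and it leads to a one-parameter relaxation that is no
more conservative when its parameter is optimized.

\end{document}
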